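# Randomized LP-Type Algorithms Need $2^{\Omega(d^{1/3})}$ Queries, and Pivot Rules Need $2^{\Omega(\sqrt d)}$ Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no black-box algorithm solves all LP-type problems in time polynomial, or quasi-polynomial, in the dimension. For every large $d$ we construct random basis-regular LP-type problems of dimension $d$ with $n\le 2d$ constraints on which every randomized or quantum algorithm needs $2^{\Omega(d^{1/3})}$ queries. A query may evaluate the objective function on any set of at most $3n/4$ constraints. The best earlier randomized lower bound known to us is $2^{\Omega(\log^2 d)}$, and $2^{O(\sqrt d)}$ queries are known to suffice.

We prove a stronger bound, $2^{\Omega(\sqrt d)}$, for randomized pivot rules. These always continue from their latest basis, and the leaving constraint is chosen by a basis computation supplied with the problem. The algorithm of Sharir and Welzl is therefore optimal among pivot rules, up to a factor $O(\sqrt{\log d})$ in the exponent. Our problems are degenerate, as the LP-type axioms permit, and we claim no new bound for unique sink orientations.

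**Key Words.** LP-type framework, Lower bounds, Subexponential randomized algorithms, Pivot rules.

## 1. Introduction

The LP-type model of Sharir and Welzl [SW] keeps two properties of linear programming, monotonicity and locality (see Section 2.1). These suffice for an algorithm that is subexponential in the dimension $d$. Kalai [Ka] and Matoušek, Sharir and Welzl [MSW] obtained the first such bounds, and Gärtner [G] extended them to all LP-type problems. Halman [Ha] showed that simple stochastic games are LP-type problems, and so obtained one strongly subexponential algorithm for stochastic, parity, mean payoff and discounted games. He asked for polynomial algorithms for these games, and for further uses of the framework in variable dimension.

A recent preprint of OpenAI [O] gives polynomial algorithms for these games and a strongly polynomial algorithm for linear programming (see also [F]). These algorithms use the numerical structure of their input. The question about the framework itself has remained: is subexponential time the price of its generality, or does some better algorithm solve every LP-type problem in polynomial or quasi-polynomial time? The quasi-polynomial diameter bound of Kalai and Kleitman [KK], whose proof is purely combinatorial, makes the second possibility plausible.

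Most known lower bounds concern one algorithm at a time. Matoušek [M] proved that the analysis of [MSW] is nearly tight on abstract problems. Matoušek and Szabó [MS] gave a superpolynomial bound for the Random-Edge rule, and Friedmann, Hansen and Zwick [FHZ] gave one for Random-Facet on parity games. Gärtner [G] proved an exponential bound for deterministic algorithms in his model of abstract optimization problems.

Bounds against all randomized algorithms have come from acyclic unique sink orientations (AUSOs) of the $d$-cube, which are special LP-type problems with $2d$ constraints. Polynomial lower bounds for sink finding appear in [SS] and [BFHS]. The closest earlier result is the recent bound of $2^{\Omega(\log^2 d)}$ in [U], which leaves room for a quasi-polynomial algorithm. Recent work on upper bounds for AUSOs is in [Z] and [HZ2].

We show that subexponential time is unavoidable. In Theorem 4.4 we prove that $2^{\Omega(d^{1/3})}$ queries are necessary, even if the algorithm may evaluate the objective function on any set of at most three quarters of the constraints. Some such limit is needed, since otherwise one query gives the optimal value. For $n=O(d)$ constraints, the randomized query complexity of LP-type problems is thus $2^{d^{\Theta(1)}}$, with an exponent between $\frac13$ and $\frac12$. In Theorem 5.3 we prove that the exponent is $\frac12$ for pivot rules, a class defined in Section 2.2 that contains the algorithm of [SW]. Table 1 summarizes the bounds.

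**Table 1.** Worst-case expected number of primitive operations for basis-regular LP-type problems with $n\le 2d$ constraints.

| Algorithms | Previous lower bound | Our lower bound | Upper bound |
|---|---|---|---|
| All randomized algorithms | $2^{\Omega(\log^2 d)}$ [U] | $2^{\Omega(d^{1/3})}$ | $2^{O(\sqrt d)}$ [G], [HZ1] |
| All randomized pivot rules | $2^{\Omega(\log^2 d)}$ [U] | $2^{\Omega(\sqrt d)}$ | $2^{O(\sqrt{d\log d})}$ [MSW] |

Both bounds use one construction. The constraints are divided into two *zones*. In each zone a set of constraints determines the reading of a monotone binary counter, and the objective function is the smaller reading. A basis contains all available constraints of the slower zone, but needs only a short certificate from the other zone. The dimension is therefore well below the number of constraints, and every query is sparse in at least one zone.

A digit of a counter is set when the set contains a *block* from a hidden random family. Blocks for higher digits are rarer. A set that is dense enough to contain a high block by chance already contains blocks for all lower digits. The high block then makes no visible difference at the current time, and the algorithm must advance the counters step by step.

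Several ingredients are standard. Binary counters with resets underlie many lower bounds for pivot rules, including [FHZ]. Revealing a random instance one layer per round is an idea familiar from Karp, Upfal and Wigderson [KUW]. The block families of Section 4 are Turán systems [Si], and the quantum bound uses the hybrid argument of [BBBV]. What we add is the hiding of digits by density, and its embedding in an LP-type problem through the minimum of two counters.

## 2. Definitions and Previous Results

### 2.1. LP-Type Problems

We follow [MSW] and [Ha]. We write $G+h$ for $G\cup\{h\}$ and $[N]$ for $\{1,\dots,N\}$.

DEFINITION 2.1. Let $H$ be a set of $n$ *constraints*, and let $\omega$ map the subsets of $H$ into a totally ordered set with least element $-\infty$ and greatest element $\infty$. The pair $(H,\omega)$ is an *LP-type problem* if the following hold whenever $F\subseteq G\subseteq H$ and $h\in H$.

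*Monotonicity*: $\omega(F)\le\omega(G)$.

*Locality*: If $\omega(F)=\omega(G)\ne-\infty$ and $\omega(G+h)>\omega(G)$, then $\omega(F+h)>\omega(F)$.

A set $G$ is *bounded* if $\omega(G)\neq-\infty$, and *feasible* if $\omega(G)\ne\infty$. A constraint $h$ *violates* $G$ if $\omega(G+h)>\omega(G)$. A *basis* is a bounded set whose proper subsets all have smaller value. A *basis for* $G$ is a basis $B\subseteq G$ with $\omega(B)=\omega(G)$. The problem is *basis-regular of dimension* $d$ if every basis has exactly $d$ elements. The axioms allow a set to have several bases, and we then call the problem *degenerate*.

### 2.2. Models of Computation

The usual algorithms receive an initial basis and use two *primitive operations* supplied with the problem. A *violation test* decides whether $h$ violates a basis $B$. A *basis computation* returns some basis for $B+h$.

A *value algorithm* may instead ask for $\omega(G)$ for any $G$ with $|G|\le 3n/4$. We count only these queries. A quantum value algorithm may ask them in superposition.

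OBSERVATION 2.2. *For a basis-regular problem of dimension $d$ with $d+1\le 3n/4$, each primitive operation can be implemented with at most $d+2$ value queries.*

PROOF. A violation test compares $\omega(B)$ with $\omega(B+h)$. A basis computation evaluates $B+h$ and its subsets of size $d$, and returns the first subset that has the same value as $B+h$. □

A *pivot rule* maintains one current basis $B$. It sees $B$, its value, all its violators and the entire history, and it may use randomness and unlimited computation. In a *pivot* it selects a violator $h$, and $B$ is replaced by the result of the basis computation for $B+h$. The rule stops when no violator remains. It cannot return to an earlier basis or inspect the result of a pivot before making it.

The algorithm of [SW] is a pivot rule. On a basis-regular problem with $n=O(d)$ it makes $2^{O(\sqrt{d\log d})}$ pivots in expectation, whichever basis computation is supplied [MSW]. For $n=O(d)$, the algorithms of [G] and [HZ1] use $2^{O(\sqrt d)}$ primitive operations in expectation. We quote these bounds only for comparison.

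## 3. Formulating a Pair of Counters as an LP-Type Problem

Let $d$ be sufficiently large, and put $N=\lceil 4d/5\rceil$. The positive integers $L$ and $k$ will be chosen so that $Lk\le 4d/25$. In particular,

$$N+Lk\le d. \tag{1}$$

Put $T=2^L-1$. The integers $0,\dots,T$ are called *times*, and the nonzero times are also called *nodes*. We write times in binary, with digit $l\in[L]$ having weight $2^{l-1}$. The *level* $\ell(u)$ of a node $u$ is the position of its lowest nonzero digit.

A *prefix* of a time $t$ is a node obtained by choosing a nonzero digit of $t$ and clearing all lower digits. So $t$ has at most $L$ prefixes, and every node is a prefix of itself. If digit $l$ of $t$ is zero, we let $c_l(t)$ be the node obtained by setting that digit and clearing all lower digits. It has level $l$ and exceeds $t$. For example, the prefixes of $t=1010_2$ are $1000_2$ and $1010_2$, while $c_3(t)=1100_2$ and $c_1(t)=1011_2$.

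A *block system* $\mathcal F$ assigns to each *zone* $z\in\{1,2\}$ and each node $u$ a family $\mathcal F_{z,u}$ of $k$-element subsets of $[N]$, called *blocks*. Fix a zone $z$ and a set $X\subseteq[N]$.

- $X$ *passes* the node $u$ if it contains a block of $\mathcal F_{z,u}$.
- $X$ *certifies* the time $t$ if it passes every prefix of $t$. Every set certifies $0$.
- The *clock* $\tau_z(X)$ is the largest time that $X$ certifies.

The *truncation* $\mathcal F^t$ is obtained by emptying the families of all nodes greater than $t$, in both zones. Its clock $\tau_z^t(X)$ is the largest time not exceeding $t$ that $X$ certifies in $\mathcal F$. In particular, $\tau_z^t(X)=\tau_z(X)$ whenever $\tau_z(X)\le t$.

LEMMA 3.1. *The clock is monotone in $X$, and the following hold.*

(a) *If $X$ certifies $t$, then so does a subset of $X$ with at most $Lk$ elements.*

(b) *If $\tau_z(X)=t<T$, then $X$ does not pass $t+1$.*

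(c) *If $\tau_z(X)>t$, then there is a zero digit $l$ of $t$ such that $X$ passes $c_l(t)$ and certifies $c_l(t)-2^{l-1}$.*

PROOF. A superset of $X$ passes every node that $X$ passes, which gives monotonicity. For (a), take one block for each prefix of $t$. For (b), every prefix of $t+1$ other than $t+1$ itself is a prefix of $t$. So if $X$ passed $t+1$, it would certify $t+1$. For (c), let $l$ be the highest digit in which $\tau_z(X)$ and $t$ differ. This digit of $t$ is zero. The node $c_l(t)$ and all prefixes of $c_l(t)-2^{l-1}$ are prefixes of $\tau_z(X)$. □

We now define the problem. Let $H=\{1,2\}\times[N]$, so that $n=2N\le 2d$ and $d+1\le 3n/4$. The *halves* of $G\subseteq H$ are the sets $G_z=\{x:(z,x)\in G\}$. Ordering triples lexicographically, we put

$$\omega(G)=\begin{cases}-\infty&\text{if } |G|<d,\\[2pt] \displaystyle\min_{z\in\{1,2\}}\big(\tau_z(G_z),\,z,\,|G_z|\big)&\text{otherwise.}\end{cases} \tag{2}$$

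The two triples are never equal. If $\omega(G)=(t,z,s)$, we call $t$ the *time* of $G$, $z$ its *bottleneck*, and $G_z$ its *bottleneck half*. We write $\bar z$ for the other zone, and $\omega^t$ for the function (2) of the truncation $\mathcal F^t$.

LEMMA 3.2. *For every block system, $(H,\omega)$ is a basis-regular LP-type problem of dimension $d$, and its bases are exactly the sets of size $d$. The violators of a bounded set $G$ are the constraints of its bottleneck zone that lie outside $G$.*

PROOF. Both triples in (2) are monotone in $G$, and hence so is $\omega$.

Let $G$ be bounded, with bottleneck $z$. Adding a new constraint of zone $z$ strictly increases the triple of $z$. The triple of $\bar z$ already exceeds $\omega(G)$, so the minimum increases. Adding any other constraint leaves the triple of $z$ unchanged, and so leaves the minimum unchanged. This proves the statement about violators.

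Suppose that $F\subseteq G$ and $\omega(F)=\omega(G)=(t,z,s)$. Then $F_z\subseteq G_z$ and both have size $s$, so $F_z=G_z$. Thus $F$ and $G$ have the same violators, and Locality holds.

Finally, let $G$ be bounded, with bottleneck $z$. Keep all of $G_z$, and keep a subset of $G_{\bar z}$ of size at most $Lk$ that certifies $\tau_{\bar z}(G_{\bar z})$. By (1) we have kept at most $d$ constraints. Add further constraints of $G$ until there are exactly $d$. The resulting set has the same two clocks and the same half in zone $z$ as $G$. If $z=1$, zone 2 is not the bottleneck as long as its clock is at least that of zone 1. If $z=2$, the clock of zone 1 is strictly larger than that of zone 2. In both cases the value is still $\omega(G)$.

So no basis has more than $d$ elements. Since all smaller sets are unbounded, the bases are exactly the sets of size $d$. □

## 4. A $2^{\Omega(d^{1/3})}$ Lower Bound for All Algorithms

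In this section we take

$$L=\big\lfloor (d/200)^{1/3}\big\rfloor,\qquad k=32L^2,\qquad s_l=\Big\lfloor\frac{3N}4\Big\rfloor+l\Big\lfloor\frac N{4L}\Big\rfloor\quad(0\le l\le L).$$

Then $Lk\le 4d/25$ and $k\le s_0<s_1<\dots<s_L\le N$. We also put $\delta=2Ne^{-4L}$.

LEMMA 4.1. *For each $l\in[L]$ there is a distribution on families of blocks with the following properties.*

(a) *With probability $1$, every set of size at least $s_l$ contains a block of the family.*

(b) *Every fixed set of size at most $s_{l-1}$ contains a block of the family with probability at most $\delta$.*

PROOF. Put $\alpha=\binom{s_l}{k}/\binom Nk$, and draw $\lceil N/\alpha\rceil\le 2N/\alpha$ blocks uniformly and independently. A fixed set of size $s_l$ contains none of them with probability at most $e^{-N}$. There are at most $2^N$ such sets, so some outcome has property (a). Fix this outcome and apply a uniformly random permutation of $[N]$ to it. Property (a) is preserved.

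Each block is now uniformly distributed. A fixed set of size at most $s_{l-1}$ therefore contains a block with probability at most

$$\frac{2N}{\alpha}\cdot\frac{\binom{s_{l-1}}k}{\binom Nk}
=2N\,\frac{\binom{s_{l-1}}k}{\binom{s_l}k}
\le 2N\Big(\frac{s_{l-1}}{s_l}\Big)^k
\le 2N\Big(1-\frac1{8L}\Big)^k\le\delta .$$

Here we used $s_l-s_{l-1}\ge N/(8L)$ and $s_l\le N$. □

We draw all families $\mathcal F_{z,u}$ independently, using the distribution of Lemma 4.1 with $l=\ell(u)$. Every family is nonempty, so $\omega(H)=(T,1,N)$.

Call a set $X$ *lucky at time $t$* in zone $z$ if, for some zero digit $l$ of $t$, we have $|X|\le s_{l-1}$ and $X$ passes $c_l(t)$. This event depends only on families of nodes greater than $t$. For a fixed $X$ its probability is at most $L\delta$. The next lemma says that a set that is not lucky reveals nothing about these families.

LEMMA 4.2. *If $X$ is not lucky at time $t$ in zone $z$, then $\min\{\tau_z(X),t\}=\tau_z^t(X)$. If in addition $|X|\le s_0$, then $\tau_z(X)\le t$.*

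PROOF. Both statements hold if $\tau_z(X)\le t$. Suppose that $\tau_z(X)>t$, and let $l$ be the digit given by Lemma 3.1(c). Since $X$ passes $c_l(t)$ and is not lucky, $|X|>s_{l-1}\ge s_0$. This proves the second statement.

By Lemma 4.1(a), $X$ passes every node of level less than $l$. The prefixes of $t$ of level greater than $l$ are the prefixes of $c_l(t)-2^{l-1}$, and $X$ passes these too. No prefix of $t$ has level $l$. Hence $X$ certifies $t$, and $\tau_z^t(X)=t$. □

LEMMA 4.3. *Let $1\le j\le T$. Fix the families of all nodes less than $j$, and fix $G\subseteq H$ with $|G|\le 3n/4$. With probability at least $1-3L\delta$ over the remaining families,*

$$\omega(G)=\omega^j(G)\ne\omega(H). \tag{3}$$

PROOF. This is clear if $|G|<d$. Otherwise, choose a zone $y$ with $|G_y|\le s_0$. With probability at least $1-3L\delta$, the half $G_y$ is not lucky at time $j-1$, and neither half is lucky at time $j$. Assume this.

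By Lemma 4.2, $\tau_y(G_y)\le j-1$. So the time of $G$ is less than $T$, and $\omega(G)\ne\omega(H)$. By the same lemma, $\tau_z^j(G_z)=\min\{\tau_z(G_z),j\}$ in both zones. A zone whose clock is less than $j$ thus has the same triple in $\mathcal F$ and in $\mathcal F^j$. A zone whose clock is at least $j$ is the bottleneck in neither system, because its triple exceeds that of $y$ in both. Hence $\omega(G)=\omega^j(G)$. □

To make the optimal value unpredictable, we also toss a fair coin. On heads we replace the value $(T,1,N)$ by $\infty$ wherever it occurs. Let $\hat\omega$ be the resulting function. The order of the values is unchanged, so $(H,\hat\omega)$ is an LP-type problem with the same bases and violators as $(H,\omega)$.

THEOREM 4.4. *Let $L=\lfloor(d/200)^{1/3}\rfloor$. The random problem $(H,\hat\omega)$ is basis-regular of dimension $d$ and has at most $2d$ constraints. A randomized or quantum value algorithm that makes at most $2^L-2$ queries finds a basis for $H$ with probability $o(1)$ as $d\to\infty$. It decides whether $H$ is feasible with probability at most $\frac12+o(1)$.*

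PROOF. Let the algorithm make $q\le T-1$ queries. Define its *simulated run* by answering the $j$th query with $\omega^j$ in place of $\hat\omega$. By induction, the $j$th simulated query depends only on the algorithm's own randomness and on the families of nodes less than $j$. Lemma 4.3 therefore applies to it. Whenever (3) holds, the simulated answer equals the true answer, whatever the outcome of the coin.

For a randomized algorithm, the true and simulated runs thus coincide except with probability at most

$$3L\delta q\le 6LN\,(2/e^4)^L=o(1),$$

since $N=O(L^3)$.

The simulated output depends only on the algorithm's randomness and on the families of nodes at most $q$. If it is a set of size $d$, then Lemma 4.3 with $j=q+1$ shows that it is a basis for $H$ with probability at most $3L\delta$. A set of any other size is not a basis. The simulated output is also independent of the coin, so it decides feasibility with probability exactly $\frac12$. This proves the theorem for randomized algorithms.

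For a quantum algorithm, defer all measurements to the end. Let $O$ and $O_j$ be the unitary oracles of $\hat\omega$ and $\omega^j$. Let $\psi_j$ be the state of the simulated run just before its $j$th query. This state depends only on the families of nodes less than $j$. Let $w_j(G)$ be the squared norm of its component that queries $G$. Then

$$\|(O-O_j)\psi_j\|^2\le 4\sum_{G:\ \hat\omega(G)\ne\omega^j(G)}w_j(G).$$

By Lemma 4.3, the expectation of the right-hand side is at most $12L\delta$. The distance between the final states of the two runs is at most $\sum_j\|(O-O_j)\psi_j\|$. Its expectation is therefore at most

$$q\sqrt{12L\delta}\le\sqrt{24LN}\,(2/e^2)^L=o(1).$$

The success probabilities of the two runs differ by $o(1)$, and the simulated output is bounded as before. □

With Observation 2.2 we obtain the bound for the usual model.

COROLLARY 4.5. *Every randomized algorithm that finds a basis for $H$ with probability at least $\frac23$, using violation tests and basis computations, needs $2^{\Omega(d^{1/3})}$ such operations on some basis-regular LP-type problem of dimension $d$ with at most $2d$ constraints, for some valid implementation of the operations.*

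## 5. A $2^{\Omega(\sqrt d)}$ Lower Bound for Pivot Rules

In Section 4 the blocks of consecutive levels had to differ in rarity by an exponential factor, because an algorithm can try its luck at the same time again and again. A pivot rule cannot do this. We show that a constant factor is then enough, which allows smaller blocks and more digits. We now take

$$L=\big\lfloor\sqrt{d/50}\big\rfloor,\qquad k=8L,\qquad s=\Big\lfloor\frac{d+1}2\Big\rfloor,\qquad p_l=16^{-l}\binom sk^{-1}.$$

Again $Lk\le 4d/25$. Each $k$-element subset of $[N]$ is placed in $\mathcal F_{z,u}$ with probability $p_{\ell(u)}$, and all these choices are independent. Since $N/s\ge 3/2$,

$$p_l\binom Nk\ge 16^{-L}(3/2)^{8L}\ge 1.6^L\qquad(l\in[L]). \tag{4}$$

We next specify the basis computation, for an arbitrary block system. Let $G$ be bounded, with time $t$ and bottleneck $z$. The triple of $\bar z$ exceeds the triple of $z$ exactly when the clock of $\bar z$ is at least $t+z-1$. Define the *reserve* $\rho(G)$ to be the least time that is at least $t+z-1$ and is certified by $G_{\bar z}$.

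Suppose that $G=B+h$, where $h$ violates the basis $B$. For each prefix of $\rho(G)$, mark the lexicographically first block of its family that is contained in $G_{\bar z}$. By (1), $|G_{\bar z}|\ge d+1-N>Lk$, so some element of $G_{\bar z}$ is unmarked. The basis computation deletes the first unmarked element of $G_{\bar z}$. The remaining set has $d$ elements and the same value as $G$, so it is a basis for $G$. If $h$ does not violate $B$, the basis computation returns $B$.

Fix a pivot rule, an outcome of its random choices, and an initial basis $B_0$ that is independent of the block system. The *run* on a block system is the sequence $G_0=B_0,\ G_1,\ G_2,\dots$ together with the values of these sets. Here $G_i=B_{i-1}+h_i$, where $h_i$ is the selected violator, and $B_i$ is the basis computed for $G_i$. By Lemma 3.2, the bases and their values determine everything that the rule sees.

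Values increase strictly along a run. The steps with time $t$ and bottleneck $z$ are thus consecutive, and we call them the *epoch* $(t,z)$. Within an epoch the bottleneck halves form an increasing chain of sets.

LEMMA 5.1. *Let $\mathcal F'$ be a block system, and obtain $\mathcal F''$ from it by emptying the families of zone $z$ at all nodes greater than $t$. If step $i$ of the run on $\mathcal F'$ belongs to the epoch $(t,z)$, then the runs on $\mathcal F'$ and $\mathcal F''$ agree through step $i$.*

PROOF. Consider the run on $\mathcal F'$. All of $G_0,\dots,G_i$ have time at most $t$. We first claim that $\rho(G_j)\le t$ whenever $j<i$ and $G_j$ has bottleneck $\bar z$.

Suppose instead that $\rho(G_j)>t$. The half of $B_j$ in zone $z$ still certifies $\rho(G_j)$. The next violator lies in zone $\bar z$, so $G_{j+1}$ has this same half in zone $z$, with clock greater than $t$. Since the time of $G_{j+1}$ is at most $t$, its bottleneck is again $\bar z$. Its time is at least that of $G_j$, and its half in zone $z$ is contained in that of $G_j$. Hence $\rho(G_{j+1})\ge\rho(G_j)>t$. Repeating the argument shows that $G_i$ has bottleneck $\bar z$, a contradiction. This proves the claim.

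We now compare the runs by induction on $j\le i$. If $G_j$ has bottleneck $z$ in $\mathcal F'$, then its clock in zone $z$ is at most $t$, and so is the same in $\mathcal F''$. Zone $\bar z$ is unchanged. If $G_j$ has bottleneck $\bar z$, then its half in zone $z$ certifies $\rho(G_j)\le t$ in both systems. In either case the value, the reserve and the marked blocks agree. So $B_j$ agrees as well, and the rule selects the same next violator. □

LEMMA 5.2. *Let $t<t^*\le T$ and $z\in\{1,2\}$. In the run on the truncation $\mathcal F^{t^*}$, let $M_{t,z}$ be the number of $k$-element subsets of the largest bottleneck half in the epoch $(t,z)$, or $0$ if this epoch is empty. Then $\mathbb E\,M_{t,z}\le 1/p_{\ell(t+1)}$.*

PROOF. Put $p=p_{\ell(t+1)}$, and let $m\ge1$. Apply Lemma 5.1 with $\mathcal F'=\mathcal F^{t^*}$. The run on $\mathcal F''$ is independent of $\mathcal F_{z,t+1}$. In that run, let $X$ be the first bottleneck half of the epoch $(t,z)$ with at least $m$ subsets of size $k$, if there is one.

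If $M_{t,z}\ge m$, then $X$ exists and is also a bottleneck half of the epoch $(t,z)$ in the run on $\mathcal F'$. By Lemma 3.1(b), it contains no block of $\mathcal F_{z,t+1}$. Given $\mathcal F''$, this has probability at most $(1-p)^m$. Therefore $\mathbb E\,M_{t,z}\le\sum_{m\ge1}(1-p)^m\le 1/p$. □

THEOREM 5.3. *Let $d$ be sufficiently large and $L=\lfloor\sqrt{d/50}\rfloor$. The random problem $(H,\omega)$ of this section is basis-regular of dimension $d$ and has at most $2d$ constraints. With the basis computation above and any fixed initial basis, every randomized pivot rule makes at least $\frac12(3/2)^L=2^{\Omega(\sqrt d)}$ pivots in expectation.*

PROOF. We may fix the random choices of the rule. For each time $t^*$ we bound from below the probability that the run on $\mathcal F$ visits $t^*$, that is, contains a set of time exactly $t^*$.

Consider first the run on $\mathcal F^{t^*}$. Let $i^*$ be its first step of time $t^*$, if there is one, and let $Y$ be a smaller half of $G_{i^*}$. Then $|Y|\le s$. A run stops only when its bottleneck half is all of $[N]$, and its value is then optimal. Hence $i^*$ exists if the families of all prefixes of $t^*$ are nonempty in both zones. By (4),

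$$\Pr[\,i^*\text{ does not exist}\,]\le 2L\,e^{-1.6^L}. \tag{5}$$

For each zone $z$ and each zero digit $l$ of $t^*$, write $u_l=c_l(t^*)$. Let $E_{z,l}$ consist of the $k$-element subsets of the following sets of the truncated run:

- the bottleneck halves in the epochs $(t,z)$ with $u_l-2^{l-1}\le t<t^*$;
- the set $Y$, if it exists and belongs to zone $z$.

Call the block system *good* if no $E_{z,l}$ contains a block of $\mathcal F_{z,u_l}$.

*If the system is good and $i^*$ exists, then the run on $\mathcal F$ visits $t^*$.* Let $i<i^*$, and let $G_i$ have time $t$ and bottleneck $z$ in the truncated run. Suppose that the clock of its bottleneck half is different in $\mathcal F$. It then exceeds $t^*$. By Lemma 3.1(c), the half passes some $u_l$ and certifies $u_l-2^{l-1}\le t^*$. Thus $t\ge u_l-2^{l-1}$, and $E_{z,l}$ contains a block of $\mathcal F_{z,u_l}$. This contradicts goodness.

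So the bottleneck half has the same clock in both systems. The clock of the other half can only be larger in $\mathcal F$, and hence $G_i$ has the same value in both. Its reserve in the truncation is at most $t^*$, so the reserve and the marked blocks also agree. By induction, the run on $\mathcal F$ reaches the same set $G_{i^*}$. Both halves of this set certify $t^*$. By goodness and Lemma 3.1(c), the clock of $Y$ in $\mathcal F$ does not exceed $t^*$. The time of $G_{i^*}$ in $\mathcal F$ is therefore exactly $t^*$.

*The system is good with probability at least $e^{-2L/7-2/15}$.* The sets $E_{z,l}$ are determined by $\mathcal F^{t^*}$. The families $\mathcal F_{z,u_l}$ are independent of $\mathcal F^{t^*}$ and of each other. Put $W=\sum_{z,l}p_l|E_{z,l}|$. Since $p_l\le\frac12$,

$$\Pr[\,\text{good}\mid\mathcal F^{t^*}]=\prod_{z,l}(1-p_l)^{|E_{z,l}|}\ge e^{-2W}.$$

The set $Y$ contributes at most $\sum_l p_l\binom sk\le\frac1{15}$ to $W$. For an epoch $(t,z)$ counted in $E_{z,l}$, the node $t+1$ lies strictly between $u_l-2^{l-1}$ and $u_l$. All nodes in this interval have level less than $l$, and $2^{l-1-j}$ of them have level $j$. By Lemma 5.2, the expected contribution of these epochs to $p_l|E_{z,l}|$ is at most

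$$\sum_{j=1}^{l-1}2^{l-1-j}\,\frac{p_l}{p_j}\le\frac12\sum_{r\ge1}8^{-r}=\frac1{14}.$$

There are at most $2L$ pairs $(z,l)$, so $\mathbb E\,W\le L/7+1/15$. Jensen's inequality gives the stated probability.

We combine these two statements with (5) and sum over the $2^L$ times $t^*$. The expected number of distinct times visited by the run on $\mathcal F$ is at least

$$2^L\Big(e^{-2L/7-2/15}-2L\,e^{-1.6^L}\Big).$$

Since $2e^{-2/7}>\frac32$ and $e^{-2/15}>\frac45$, this is at least $\frac12(3/2)^L+1$ for large $L$. The number of pivots is at least the number of visited times minus one. □

Comparing with the upper bound of [MSW], we get:

COROLLARY 5.4. *On basis-regular LP-type problems of dimension $d$ with at most $2d$ constraints, the best worst-case expected number of pivots of a randomized pivot rule is $2^{d^{1/2+o(1)}}$. The worst case is taken over problems, initial bases and basis computations. The algorithm of* [SW] *attains this bound.*

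## 6. Concluding Remarks

The LP-type formulation of [Ha] turned one general algorithm into a subexponential algorithm for several games. Theorem 4.4 shows that no general LP-type algorithm could have made that bound polynomial or quasi-polynomial. The same holds for any future application of the framework in variable dimension: a quasi-polynomial bound must use something beyond monotonicity, locality and basis-regularity. Our bounds concern black-box access, and they imply no hardness for an explicitly given game or linear program.

We have not determined the exponent for unrestricted algorithms. It lies between $\frac13$ and $\frac12$. The proof of Theorem 5.3 needs the bottleneck halves of an epoch to form a single chain, and an algorithm that returns to earlier bases can produce many chains. Either the construction can be protected against such repeated trials, or repeated trials lead to a general algorithm that is faster than those of [G] and [MSW]. We do not know which.

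Degeneracy is also essential to our construction, because the faster zone may be represented by any of its certificates. Removing degeneracy from an LP-type problem can require a larger dimension [MŠ], and our argument does not survive an arbitrary increase of the dimension. Whether nondegenerate problems, and AUSOs in particular, admit a quasi-polynomial algorithm remains open.
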